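\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\pr}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Test}{\textup{\textsc{Test}}}
\newcommand{\Release}{\textup{\textsc{Release}}}

\begin{document}

\title{Reusing Noise Without Matching Queries: Near-Tight Differential-Privacy Bounds for Queries with Few Distinct Answers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A differentially private system can save privacy cost by recording its noisy responses and reusing them when a query is repeated. It can then serve $T$ requests for $k$ distinct queries with error about $\sqrt{k}$ instead of $\sqrt{T}$. This presumes a test for whether two queries are the same, which is intractable or undecidable for expressive query languages. We determine how much of the saving survives without such a test. Suppose that $T$ real-valued queries of sensitivity one arrive in $R$ adaptive rounds, and that their true answers take at most $k$ distinct values, which are not known in advance. For $\epsilon\le1$ and $0<\delta\le\epsilon/10$, we prove that the optimal worst-case error under $(\epsilon,\delta)$-differential privacy is $\min\{\sqrt{T},\,k\sqrt{R},\,k^{3/2}\}/\epsilon$, up to a factor $O(\ln^2(T/\delta))$. Our algorithms evaluate each query once and remain private if the assumption on the answers fails. The lower bound holds for every mechanism, already for counting queries, on sufficiently large datasets. For mechanisms limited to a bounded number of black-box evaluations, it holds on datasets of polynomial size and with only $k$ distinct query functions. Finally, for counting queries that select at most $k$ distinct sets of records, we obtain error $O(k\ln^2(T/\delta)/\epsilon)$ under full adaptivity.
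\end{abstract}

\section{Introduction}

Sensitive datasets are commonly made available through a query interface protected by differential privacy (DP)~\cite{dmns,dkmmn}. Each noisy response consumes part of a finite privacy budget. If $T$ queries of sensitivity one receive independent Gaussian noise, then the noise must grow like $\sqrt{T}$.

Workloads often contain repetitions, and a repeated query should not have to be paid for again. Zhao \emph{et al.}~\cite{zhao} build a system on this idea. A public ledger records the noisy responses, each incoming query is matched against the recorded query types, and old noise is reused when a match is found. With $k$ types, noise of order $\sqrt{k}$ suffices for any number of requests.

The whole saving rests on the matching step. Two programs can compute the same function and look nothing alike. Deciding whether they do is coNP-hard for circuits and undecidable for general programs, a point that Dwork~\cite{cacm} raises against recording responses as a defense from averaging attacks. A system that matches queries by their text remains private, but an analyst who keeps rephrasing a single query exhausts its budget. Matching queries by their true answers avoids this problem and creates another: whether two true answers are equal can depend on one person.

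This leads to a basic question. \emph{Can the privacy cost be governed by the number of distinct queries when nobody can tell which queries are equal, and if so, at what price?}

We answer this question up to logarithmic factors. Suppose that the queries arrive in $R$ rounds and that their true answers take at most $k$ distinct values. This holds in particular if they compute at most $k$ distinct functions. The answer is expressed by
\begin{equation}\label{eq:phi}
\Phi:=\min\big\{\sqrt{T},\;k\sqrt{R},\;k^{3/2}\big\}.
\end{equation}
Noise reuse turns out to need no equivalence test, but doing without one has a polynomial price. Once $T\ge k^3$, the exponent of $k$ rises from $1/2$ to $1$ for queries fixed in advance, and to $3/2$ for adaptive queries.

\textbf{Contributions.} For $0<\epsilon\le1$ and $0<\delta\le\epsilon/10$, we prove the following.
\begin{itemize}
\item First, error $O(\Phi\ln^2(T/\delta)/\epsilon)$ is achieved by algorithms that see nothing of a query except its true answer (Theorem~\ref{thm:upper}). Their privacy does not depend on the number of distinct answers.
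\item Second, error $\Omega(\Phi/\epsilon)$ is necessary for all $T$, $k$ and $R$ (Theorem~\ref{thm:lower}). This is our main result. On sufficiently large datasets, it holds for all mechanisms and for counting queries. For black-box mechanisms with at most $n^{1/(16\epsilon)}/100$ extra evaluations, it holds for every dataset size $n\ge1024T/\epsilon^2$, even with only $k$ distinct query functions.
\item Third, the price of adaptivity disappears if repeated counting queries select the same \emph{records}, and not merely the same number of records. With $k$ distinct selected sets, error $O(k\ln^2(T/\delta)/\epsilon)$ is achievable under full adaptivity. Error $\Omega(k/\epsilon)$ is necessary when $T\ge320k^4$ and $\delta\le\epsilon/(10k)$ (Theorem~\ref{thm:count}).
\end{itemize}

\textbf{Organization.} Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:system} describes the system and its algorithms, and Section~\ref{sec:limits} presents the lower bound. Section~\ref{sec:related} reviews related work. Section~\ref{sec:disc} discusses limitations, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

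\textbf{Notation.} We write $\pr{\cdot}$ for probability, $\E$ for expectation, $\mathbf{1}[\cdot]$ for an indicator, and $\mathcal{N}(0,\sigma^2)$ for fresh Gaussian noise. All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Table~\ref{tab:notation} lists the recurring symbols.

\begin{table}[h]
\caption{Summary of notation}\label{tab:notation}
\centering
\begin{tabular}{|l|l|}
\hline
$D,D'$ & neighboring datasets of $n$ records\\ \hline
$T$ & bound on the number of queries\\ \hline
$k$ & bound on the number of distinct answers, $1\le k\le T$\\ \hline
$R$ & bound on the number of rounds, $1\le R\le T$\\ \hline
$\Phi$ & $\min\{\sqrt T,k\sqrt R,k^{3/2}\}$\\ \hline
$h,G$ & budgets for alarms and for Gaussian releases\\ \hline
$m$ & margin above which a test is unlikely to raise an alarm\\ \hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\subsection{Differential Privacy}

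A dataset is a tuple of $n$ records from a universe $\mathcal{X}$. Two datasets are \emph{neighboring} if they differ in one position. A real function of the dataset has \emph{sensitivity} $s$ if it changes by at most $s$ between neighbors. A \emph{query} is a function of sensitivity one. A \emph{counting query} is given by a predicate $Q:\mathcal{X}\to\{0,1\}$ and counts the records that satisfy it. The positions of these records form its \emph{query set}.

An analyst asks at most $T$ queries in at most $R$ \emph{rounds}. In a round, the analyst submits a list of queries and receives a response to each. The list may depend on everything published in earlier rounds. Thus $R=1$ describes queries fixed in advance, and $R=T$ allows full adaptivity. Our algorithms answer queries one at a time. Our lower bounds allow the mechanism to read a whole list before responding.

\begin{defn}[Differential privacy~\cite{dmns,dkmmn}]
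A mechanism is $(\epsilon,\delta)$-DP if, for every analyst, all neighboring $D,D'$, and every set $E$ of transcripts,
$\mathbb{P}_D[E]\le e^{\epsilon}\,\mathbb{P}_{D'}[E]+\delta$.
\end{defn}

Applying the definition repeatedly gives the following standard fact.

\begin{lem}[Group privacy]\label{lem:group}
Let $\epsilon\le1$. If $D$ and $D'$ differ in at most $\lfloor1/\epsilon\rfloor$ positions, then an $(\epsilon,\delta)$-DP mechanism satisfies $\mathbb{P}_D[E]\le e\,(\mathbb{P}_{D'}[E]+\delta/\epsilon)$.
\end{lem}

\subsection{Queries with Few Distinct Answers}

\begin{defn}
An analyst is \emph{$k$-valued on $D$} if, in every run, the true answers $Q_1(D),Q_2(D),\ldots$ take at most $k$ distinct values. A run has \emph{error at most $\alpha$} if every query $Q_t$ receives a response within $\alpha$ of $Q_t(D)$.
\end{defn}

Accuracy guarantees quantify over all pairs of a dataset and an analyst. The parameters $T$, $k$ and $R$ are public. The $k$ values and the pattern of repetitions are not.

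\begin{defn}
A mechanism is \emph{black-box} if it receives each query only as an oracle, which it may evaluate on datasets of its choice at any later time. An evaluation on a dataset other than the true one is \emph{extra}.
\end{defn}

The Laplace and Gaussian mechanisms and the sparse vector technique are black-box and make no extra evaluations.

\section{System Description}\label{sec:system}

\subsection{System Architecture}

As in~\cite{zhao}, a trusted server holds $D$, and a public ledger records the queries and everything the server returns. The next action is always determined by the ledger, which may also contain public random choices. The server offers two operations.

\emph{Release:} $\Release(Q)$ returns $Q(D)+\mathcal{N}(0,\sigma^2)$.

\emph{Test:} $\Test(f,\ell)$ takes a \emph{margin} $f$ of sensitivity two and a \emph{label} $\ell$, both functions of the dataset. For all neighbors $D,D'$, they must satisfy
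\begin{equation}\label{eq:stable}
f(D)>0\quad\Longrightarrow\quad\ell(D)=\ell(D').
\end{equation}
The test raises an \emph{alarm} with probability $1-e^{-\lambda(D)}$, where $\lambda(D):=\Lambda e^{-\eta f(D)/2}$. Otherwise it returns $\ell(D)$ without noise.

Each algorithm specifies a budget $h\ge1$ for alarms and a budget $G\ge0$ for releases. With $L:=\ln(2/\delta)$, we set
\begin{equation}\label{eq:params}
\begin{aligned}
\eta&:=\frac{\epsilon}{8\sqrt{L(h+L)}},&\Lambda&:=\ln\frac{8h}{\delta},\\
\sigma&:=\frac{4\sqrt{GL}}{\epsilon},&m&:=\frac2\eta\ln\frac{4(T^2+h)\Lambda}{\delta}.
\end{aligned}
\end{equation}

\subsection{Adversary Model}

Analysts read the entire ledger, may collude, and may submit any queries of sensitivity one in any wording. We treat them as one adaptive analyst, who need not be $k$-valued. The server keeps the randomness of its two operations secret.

\subsection{Analyzing the Privacy Cost}

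The next lemma says that only alarms and releases need to be paid for. It is a variant of known analyses of the sparse vector technique~\cite{hr,bsu,kms,cl}, and we prove it for completeness.

\begin{lem}\label{lem:privacy}
Let $0<\epsilon\le1$ and $0<\delta\le1/10$. Consider a mechanism that accesses $D$ only through at most $G$ releases and at most $T^2+h$ tests.
\begin{itemize}
\item[(i)] Suppose that, for all neighbors $D,D'$ and every sequence of outcomes, at most $h$ alarms come from tests with $(f(D),\ell(D))\ne(f(D'),\ell(D'))$. Then the ledger is $(\epsilon,\delta)$-DP.
\item[(ii)] With probability at least $1-\delta/4$, no test with $f(D)\ge m$ raises an alarm.
\item[(iii)] If there are never more than $h$ alarms in total, then with probability at least $1-\delta/4$, every test with $f(D)\le0$ raises an alarm.
\end{itemize}
\end{lem}
\begin{proof}See Appendix~\ref{app:privacy}.\end{proof}

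\subsection{Our Algorithms for Reusing Noise}

Algorithm~\ref{alg:cluster} handles fully adaptive analysts. It keeps a set of \emph{anchors}, which are past queries with a recorded noisy response. The anchors are partitioned into clusters. For a cluster $C$, let
\[
d(Q,C):=\min_{P\in C}|Q(D)-P(D)|.
\]
Clusters are kept far apart. A query whose answer equals that of an anchor is therefore closest to the same cluster on all neighboring datasets, and this cluster can be published at no cost.

\begin{algorithm}[h]
\caption{Answering $Q$ by clustering ($h=2k$, $G=k$)}\label{alg:cluster}
\begin{algorithmic}[1]
\STATE If there is no anchor, go to Line 4. Let $d_1\le d_2$ be the two smallest distances $d(Q,C)$, with $d_2=\infty$ if there is one cluster. Run $\Test$ with margin $\min\{m-d_1,\,d_2-m-4\}$ and with the nearest cluster as label (ties broken by age). If it returns a cluster, \textbf{return} the recorded response of that cluster's oldest anchor.
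\STATE If there are already $k$ anchors, \textbf{halt}.
\STATE For each cluster $C$, run $\Test$ with margin $d(Q,C)-2m-4$ and a constant label.
\STATE Make $Q$ an anchor. Form one cluster from $Q$ and all clusters that raised an alarm in Line 3. Record and \textbf{return} $\Release(Q)$.
\end{algorithmic}
\end{algorithm}

\textbf{An example.} Let the first four true answers be $0$, $10m$, $0$ and $2m$. With high probability, $Q_1$ and $Q_2$ become anchors in different clusters. Query $Q_3$ receives the response of $Q_1$, however it is written. Query $Q_4$ becomes an anchor and joins the cluster of $Q_1$. Such merges can produce a chain of length about $km$. Since $m$ grows like $\sqrt k$, this accounts for the exponent $3/2$.

Algorithm~\ref{alg:grid} is better when there are few rounds. It rounds answers using a public grid $u+\omega\mathbb{Z}$, where $\omega:=4k(m+1)$ and $u$ is uniform in $[0,\omega)$. A \emph{cell} is a half-open interval between consecutive grid points.

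\begin{algorithm}[h]
\caption{Answering $Q$ by rounding ($h=4R+\lceil8L\rceil+1$, $G=0$)}\label{alg:grid}
\begin{algorithmic}[1]
\STATE Run $\Test$ with margin $\mathrm{dist}(Q(D),u+\omega\mathbb{Z})-1$ and with the cell of $Q(D)$ as label. If it returns a cell, \textbf{return} its midpoint.
\STATE If this was the $h$-th alarm, \textbf{halt}. Otherwise record a fresh uniform $u$ and go to Line 1.
\end{algorithmic}
\end{algorithm}

Both algorithms are black-box and make no extra evaluations.

\begin{thm}[\textbf{Noise reuse without matching}]\label{thm:upper}
Let $0<\epsilon\le1$ and $0<\delta\le1/10$. Algorithms~\ref{alg:cluster} and~\ref{alg:grid} are $(\epsilon,\delta)$-DP against every analyst who asks at most $T$ queries. If the analyst is $k$-valued on $D$, then each of the following holds with probability at least $1-\delta$.
\begin{itemize}
\item[(i)] Algorithm~\ref{alg:cluster} has error $O(k^{3/2}\ln^2(T/\delta)/\epsilon)$.
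\item[(ii)] If the analyst uses at most $R$ rounds, Algorithm~\ref{alg:grid} has error $O(k\sqrt R\,\ln^2(T/\delta)/\epsilon)$.
\end{itemize}
Hence, for $R$ rounds, the best of these two algorithms and independent Gaussian noise has error $O(\Phi\ln^2(T/\delta)/\epsilon)$.
\end{thm}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\subsection{Counting Queries with Few Query Sets}

For counting queries, the server can also compare two queries record by record. Algorithm~\ref{alg:count} maintains a public set $\mathcal{A}\subseteq\mathcal{X}$ of active records, initially $\mathcal{X}$. When a comparison is ambiguous, the few records responsible are excluded from all later comparisons. The ledger stores $\mathcal{A}$ implicitly, as the list of query pairs that raised alarms.

\begin{algorithm}[h]
\caption{Answering a counting query $Q$ ($h=2$, $G=k$)}\label{alg:count}
\begin{algorithmic}[1]
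\FOR{each anchor $P$, oldest first}
\STATE Let $c$ be the number of records $x$ of $D$ with $x\in\mathcal{A}$ and $Q(x)\ne P(x)$.
\STATE Run $\Test(|c-m-1|-1,\ \mathbf{1}[c\le m+1])$.
\STATE On an alarm, remove $\{x:Q(x)\ne P(x)\}$ from $\mathcal{A}$.
\STATE On an alarm or label $1$, \textbf{return} the recorded response of $P$.
\ENDFOR
\STATE If there are already $k$ anchors, \textbf{halt}. Otherwise make $Q$ an anchor, and record and \textbf{return} $\Release(Q)$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[\textbf{Few query sets}]\label{thm:count}
Let $0<\epsilon\le1$ and $0<\delta\le1/10$.
\begin{itemize}
\item[(i)] Algorithm~\ref{alg:count} is $(\epsilon,\delta)$-DP for any $T$ adaptive counting queries. If they always have at most $k$ distinct query sets on $D$, its error is $O(k\ln^2(T/\delta)/\epsilon)$ with probability at least $1-\delta$.
\item[(ii)] Let $k\ge2$, $T\ge320k^4$ and $\delta\le\epsilon/(10k)$. For some $\mathcal{X}$ and $n$, no $(\epsilon,\delta)$-DP mechanism has error at most $k/(16\epsilon)$ with probability at least $0.9$ on all such instances, even in one round.
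\end{itemize}
\end{thm}
\begin{proof}See Appendix~\ref{app:count}. Part (ii) is an application of the Boneh--Shaw code~\cite{bs98} in the manner of~\cite{buv}.\end{proof}

\section{Limits of Noise Reuse Without Matching}\label{sec:limits}

Algorithm~\ref{alg:cluster} loses a factor $\sqrt k$ to composition and a factor $k$ to chains of anchors. The next theorem shows that both losses are unavoidable and that they multiply.

\begin{thm}[\textbf{Lower bound}]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $0<\epsilon\le1$, $0\le\delta\le\epsilon/10$ and $1\le k,R\le T$. Call a mechanism \emph{accurate} for a dataset and an analyst if its error is at most $c\,\Phi/\epsilon$ with probability at least $0.9$.
\begin{itemize}
\item[(i)] There are a finite universe $\mathcal{X}$ and a size $n$ such that no $(\epsilon,\delta)$-DP mechanism is accurate for all $D\in\mathcal{X}^n$ and all $R$-round analysts who ask at most $T$ counting queries and are $k$-valued on $D$.
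\item[(ii)] Let $n\ge1024T/\epsilon^2$. No $(\epsilon,\delta)$-DP black-box mechanism with at most $n^{1/(16\epsilon)}/100$ extra evaluations in total is accurate for all $D\in\{0,1\}^n$ and all $R$-round analysts who ask at most $T$ queries that compute at most $k$ distinct functions.
\end{itemize}
\end{thm}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Both parts are reductions to the following game.

\begin{defn}[Tracing game]
Fix an integer $w\ge1$. A \emph{pair} is an element $(u^0,u^1)\in\{0,\ldots,w\}^2$ with $|u^0-u^1|\le1$. A bit $b$ is known to the responder but not to the tracer. In each round, the tracer submits a list of pairs. The responder sees only the entries $u^b$ and replies with a real number for each. It may be randomized and keep state. It has \emph{tolerance $\alpha$} if every reply is always within $\alpha$ of the corresponding $u^b$. At the end, the tracer guesses $b$.
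\end{defn}

\begin{lem}[\textbf{Tracing with few distinct pairs}]\label{lem:trace}
There is an absolute constant $c_0>0$ such that, for all $T,k,R\ge1$, there are $w\le\sqrt T$ and a tracer with the following properties. Whatever the replies, it uses at most $R$ rounds, $T$ pairs and $k$ distinct pairs. For each $b$, it guesses $b$ with probability at least $0.95$ against every responder with tolerance $c_0\Phi$.
\end{lem}
\begin{proof}See Appendix~\ref{app:trace}.\end{proof}

\textbf{Explaining the tracer.} The usual fingerprinting attack draws a fresh pair for every query, so it spends its $k$ distinct pairs too quickly. Our tracer divides $[0,w]$ into about $k$ gaps of length $g$ and places one random \emph{probe} in each gap. The probe's position depends on $b$ by one unit.

An accurate responder must treat $0$ and $w$ differently. It must therefore treat some probe differently from an endpoint of its gap. The tracer detects this by repeating old pairs in shuffled order, which costs no new distinct pairs. No systematic difference is possible when the probe coincides with that endpoint. As a result, each detection is correlated with $b$ at strength about $1/g$.

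The tracer then replaces only the probes that have been detected. It can afford about $\min\{R,k\}$ detections, and about $g^2$ of them reveal $b$. This defeats a tolerance of order $kg\approx k\sqrt{\min\{R,k\}}$. A responder could also spread small differences over all gaps, so the proof measures the evidence against each probe by a continuous weight.

\section{Related Work}\label{sec:related}

\subsection{Comparison with Zhao et al.}

Zhao \emph{et al.}~\cite{zhao} assume that each query carries a known type. They derive the best fraction of old noise to reuse when a type is requested again with different privacy parameters. Our work differs in three ways.
\begin{itemize}
\item We do not assume types, and we allow an open query language. To control the variety of queries, they suggest offering analysts a fixed list.
\item Their optimization is over the reuse fraction in a Gaussian rule. Theorem~\ref{thm:lower}(i) applies to all mechanisms.
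\item When types are available, their scheme is more accurate and can often avoid contacting the server. Theorem~\ref{thm:lower}(ii) shows that the accuracy advantage cannot be recovered by limited black-box access.
\end{itemize}

\subsection{Other Related Work}

\textbf{Reusing noise.} Koufogiannis \emph{et al.}~\cite{khp} and Andersson \emph{et al.}~\cite{arnp} release one known query at several privacy levels without loss. Caching systems~\cite{cachedp} and online factorization mechanisms~\cite{ntu,nt} exploit linear relations among explicitly described queries. Noise that is determined by the query set goes back to Denning~\cite{denning}. Such schemes do not by themselves provide DP, and a deployed variant has been attacked~\cite{gadotti}. We are not aware of earlier bounds in terms of the number of distinct unknown answers.

\textbf{Sparse vector and stability.} The sparse vector technique~\cite{dnrrv,hr} charges only for answers that differ from a public prediction. Predicting the previous response can fail $T-1$ times even when $k=2$. Our algorithms combine this technique with other known ideas. These are releasing a stable value exactly~\cite{dl}, paying only for borderline comparisons~\cite{bsu,cl}, deactivating the records that were charged~\cite{kms}, and rounding to a randomly shifted grid~\cite{sz}.

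\textbf{Fingerprinting and adaptivity.} Our tracer uses the comparison of adjacent, randomly permuted column types due to Boneh and Shaw~\cite{bs98}. Its score is a discrete relative of the fingerprinting lemma in~\cite{bsu}, and its weights are test martingales~\cite{shafer}. Interactive fingerprinting attacks~\cite{hu,su} draw a fresh query at each step. What is new here is the placement and selective replacement of probes, which defeats error of order $k^{3/2}$ with $k$ distinct pairs. Separations between adaptive and non-adaptive privacy are known for certain search problems~\cite{bsu,bgw}. Our black-box reduction hides a nearby dataset from the evaluations, in the spirit of Linder \emph{et al.}~\cite{lrss}.

\section{Discussion and Future Work}\label{sec:disc}

\subsection{Differential Privacy Parameters}

Accounting by a Gaussian privacy loss, as in~\cite{zhao}, yields $\rho$-zero-concentrated DP. That notion admits no analogue of Theorem~\ref{thm:upper}, even for $k=2$. Let $D$ consist of $n$ copies of a uniform $x\in\{0,1\}^T$, and let $Q_t$ count the $t$-th bit. Error below $n/2$ reveals $x$. Such a mechanism reveals at most $\rho n^2$ nats about $D$~\cite{bs16}. By Fano's inequality, it cannot succeed with probability $0.9$ when $\rho n^2<(0.9T-1)\ln2$.

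\subsection{Scope of the Lower Bound}

The datasets in Theorem~\ref{thm:lower}(i) have size exponential in a polynomial of $T$. That part does not exclude better bounds that depend on $n$. Part (ii) needs some restriction on the mechanism, since on a finite domain exhaustive evaluation decides equivalence and restores error about $\sqrt k$. We do not know whether the exponent $3/2$ persists for efficient mechanisms that read the source code of the queries. The exact dependence on $\ln T$ and $\ln(1/\delta)$ is also open. We have not optimized constants or run experiments.

\section{Conclusion}\label{sec:concl}

Repeated queries can be served at a privacy cost governed by the number of distinct answers, without any test of equivalence. For $\epsilon\le1$ and $0<\delta\le\epsilon/10$, the optimal worst-case error is $\min\{\sqrt T,k\sqrt R,k^{3/2}\}/\epsilon$, up to a factor $O(\ln^2(T/\delta))$. The gap between this bound and $\sqrt k/\epsilon$ measures what a system gains from knowing which queries are equal.

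\appendices

\section{Proof of Lemma~\ref{lem:privacy}}\label{app:privacy}

(ii) A test with $f(D)\ge m$ raises an alarm with probability at most $\Lambda e^{-\eta m/2}=\delta/(4(T^2+h))$. Take a union bound.

(iii) A test with $f(D)\le0$ fails to raise an alarm with conditional probability at most $e^{-\Lambda}$. The first such failure must occur at one of the first $h+1$ such tests. Its probability is therefore at most $(h+1)e^{-\Lambda}\le\delta/4$.

(i) Fix an analyst and neighbors $D,D'$. Call a test \emph{relevant} if its margin or label differs between $D$ and $D'$. Let $H$ be the hybrid run that uses $D$ for margins and releases, and $D'$ for labels.

Couple $H$ with the run on $D$. They diverge only if a test with $\ell(D)\ne\ell(D')$ raises no alarm. Such a test is relevant, and it has $f(D)\le0$ by~\eqref{eq:stable}. The argument for (iii) shows that the runs diverge with probability at most $\delta/4$.

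We now compare $H$ with the run on $D'$. Implement a test by an exponential clock of rate $\lambda$, with an alarm if it rings by time $1$. Add the ringing times of alarms to the transcript, which can only reveal more. Let $Y$ be the log-likelihood ratio of this transcript under $H$ and $D'$. Put $\gamma:=2L/\epsilon\ge1$ and $\kappa:=3\gamma^2\eta^2$. By~\eqref{eq:params},
\[
\gamma^2\eta^2=\frac{L}{16(h+L)}\le\frac1{16}.
\]

Consider a relevant test with rates $\lambda,\lambda'$, and let $x:=\ln(\lambda/\lambda')$. Then $|x|\le\eta\le1/4$. Set $\mu:=\lambda+\gamma(\lambda-\lambda')$ and $y:=\gamma(x-x^2)$, so that $|y|\le\frac54\gamma\eta<\frac12$. Using $1-e^{-x}\ge x-x^2$ and $\ln(1+y)\ge y-y^2$, we get
\[
\mu/\lambda\ge1+y\ge e^{\gamma x-\gamma x^2-y^2}\ge e^{\gamma x-\kappa}.
\]
If $Y_0$ is the contribution of this test to $Y$, then, given the past,
\[
\E_H\,e^{\gamma Y_0-\kappa\mathbf{1}[\text{alarm}]}
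=e^{-\mu}+\lambda e^{\gamma x-\kappa}\int_0^1e^{-\mu u}\,du\le1.
\]
Other tests contribute nothing to $Y$. The contribution $Y_0$ of a release satisfies $\E_He^{\gamma Y_0}\le e^{\gamma(\gamma+1)/(2\sigma^2)}\le e^{L/(4G)}$.

There are at most $h$ relevant alarms and $G$ releases. Multiplying these conditional bounds gives $\E_He^{\gamma Y}\le e^{h\kappa+L/4}\le e^{L}$. Hence $\mathbb{P}_H[Y>\epsilon]\le e^{L-2L}=\delta/2$. For every event $E$, we conclude that
\[
\mathbb{P}_D[E]\le\mathbb{P}_H[E]+\delta/4\le e^\epsilon\,\mathbb{P}_{D'}[E]+\delta.\tag*{$\square$}
\]

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use two estimates. First, if $h=O(j+L)$ for some $1\le j\le T$, then~\eqref{eq:params} gives
\begin{equation}\label{eq:m}
4\le m=O\big(\sqrt j\,\ln^2(T/\delta)/\epsilon\big).
\end{equation}
Second, if $1\le G\le T$, then with probability at least $1-\delta/4$, every release has noise at most
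\begin{equation}\label{eq:noise}
\sigma\sqrt{2\ln(8G/\delta)}=O\big(\sqrt G\,\ln(T/\delta)/\epsilon\big).
\end{equation}
With $G=T$ and no tests, this gives the term $\sqrt T$ of $\Phi$.

\emph{Privacy of Algorithm~\ref{alg:cluster}.} Each $d(Q,C)$ has sensitivity two, and so do the order statistics and the margins. If the margin in Line~1 is positive on $D$, then $d_1<m$ and $d_2>m+4$. On a neighbor, the same cluster is at distance below $m+2$ and all others are at distance above $m+2$. Thus~\eqref{eq:stable} holds.

Line~1 raises at most $k$ alarms, since each creates an anchor or halts the algorithm. Each anchor adds one cluster and each alarm in Line~3 removes one, so Line~3 raises at most $k-1$ alarms. There are at most $k$ releases and $Tk$ tests. Lemma~\ref{lem:privacy}(i) applies.

\emph{Accuracy of Algorithm~\ref{alg:cluster}.} Assume the events of Lemma~\ref{lem:privacy}(ii), (iii) and~\eqref{eq:noise}. A cluster that is not merged with a new anchor $Q$ has $d(Q,C)>2m+4$. A cluster that is merged has $d(Q,C)<3m+4$. By induction, different clusters are more than $2m+4$ apart, and each cluster is connected by steps shorter than $3m+4$.

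If $Q(D)$ equals the true answer of an anchor, then $d_1=0$ and $d_2>2m+4$. The margin in Line~1 is then $m$, so there is no alarm. Thus anchors have distinct true answers, and a $k$-valued analyst never causes a halt.

When Line~1 returns a cluster, its margin is positive, so $d_1<m$. The true answer of the oldest anchor is then within $m+(k-1)(3m+4)$ of $Q(D)$. Apply~\eqref{eq:m} and~\eqref{eq:noise} with $j=G=k$.

\emph{Algorithm~\ref{alg:grid}.} A positive margin means that $Q(D)$ is more than $1$ from the grid, so~\eqref{eq:stable} holds. There are at most $h$ alarms and $T+h$ tests. Privacy follows from Lemma~\ref{lem:privacy}(i). Every response has error at most $\omega/2=2k(m+1)$, which is the claimed bound by~\eqref{eq:m} with $j=R$. It remains to bound the probability of halting.

Call a grid drawn in Line~2 \emph{safe} if all true answers of the current round are at distance at least $m+1$ from it. These at most $k$ values were fixed before the draw. Given the past, the grid is therefore safe with probability at least $1-2k(m+1)/\omega=1/2$.

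On the event of Lemma~\ref{lem:privacy}(ii), a safe grid lasts until the end of its round, so at most $R$ draws are safe. Halting then requires $h-1$ draws of which at most $R\le(h-1)/4$ are safe. By the Azuma--Hoeffding inequality, this has probability at most $e^{-(h-1)/8}\le\delta/2$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:count}}\label{app:count}

(i) The count $c$ has sensitivity one. If the labels differ on two neighbors, then $|c-m-1|\le1$ on both, so~\eqref{eq:stable} holds. Let $D'$ be obtained from $D$ by replacing $x$ with $x'$. A test can differ between them only if $x$ or $x'$ is active and the two predicates disagree on it. An alarm in that test deactivates this record. Thus at most two alarms come from such tests, and Lemma~\ref{lem:privacy}(i) applies.

Assume the events of Lemma~\ref{lem:privacy}(ii) and~\eqref{eq:noise}. Every alarm then has $0<c<2m+2$. Form a graph on the at most $k$ query sets, joining those of $Q$ and $P$ at each alarm. Query sets in one component agree on all records of $D$ that are still active. Since $c>0$, each new edge joins two components. So there are at most $k-1$ alarms, and at most $(k-1)(2m+2)$ records of $D$ become inactive.

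When the response of $P$ is reused, $Q$ and $P$ disagree on at most $m+1$ active records. Hence $|Q(D)-P(D)|\le2k(m+1)$. A query reaches Line~7 only if its query set differs from those of all anchors, so the algorithm never halts. Apply~\eqref{eq:m} with $j=1$ and~\eqref{eq:noise} with $G=k$.

(ii) Let $r:=\lfloor1/\epsilon\rfloor$, and draw $J_1,\ldots,J_T$ independently and uniformly from $\{0,\ldots,k-1\}$. For $1\le i\le k-1$, let $D$ contain $r$ copies of the record $(\mathbf{1}[i\le J_t])_{t\le T}$. Let $Q_t$ count the $t$-th bit. There are at most $k$ query sets, and $Q_t(D)=rJ_t$.

Suppose that a mechanism as in (ii) exists. Let $y_t$ be its response divided by $r(k-1)$ and clipped to $[0,1]$. Define
\[
Z_i:=\sum_{t}y_t\big(\mathbf{1}[J_t=i]-\mathbf{1}[J_t=i-1]\big).
\]
Since $k/(16\epsilon)\le r(k-1)/4$, an accurate run has
\[
\sum_iZ_i\ge\sum_t\Big(\tfrac34\mathbf{1}[J_t=k-1]-\tfrac14\mathbf{1}[J_t=0]\Big).
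\]
The right side has mean $T/(2k)$ and variance at most $T/k$. By Chebyshev's inequality, it is at least $T/(4k)$ except with probability $16k/T\le0.05$. Therefore $\sum_i\pr{Z_i\ge T/(4k^2)}\ge0.85$.

Now replace the copies of record $i$ by zero vectors. The new dataset is the same whether $J_t=i$ or $J_t=i-1$. Under it, $Z_i$ has mean zero and variance at most $2T/k$, so $\pr{Z_i\ge T/(4k^2)}\le32k^3/T$. Lemma~\ref{lem:group} gives $0.85\le e(32k^4/T+k\delta/\epsilon)\le0.2e$, a contradiction.\hfill$\square$

\section{Proof of Lemma~\ref{lem:trace}}\label{app:trace}

\subsection{Probes}

A \emph{probe} in an integer interval $[o,o+g]$ is drawn by choosing a midpoint $v\in\{\frac12,\frac32,\ldots,g-\frac12\}$ and a sign $s\in\{\pm1\}$, uniformly and independently. Its pair is
\[
(u^0,u^1)=(o+v-s/2,\;o+v+s/2).
\]
For the analysis, fix $b$ and put $z:=(2b-1)s$. The responder sees $o+x$, where $x:=v+z/2$ is the \emph{offset}. If $0<x<g$, then $z$ is uniform given $x$. If $x=0$ then $z=-1$, and if $x=g$ then $z=1$.

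\subsection{A One-Round Tracer}

Let $p\ge1$ be an integer and let $w=p$. Submit $M:=24p^2$ independent probes in $[0,p]$. There are at most $2p$ distinct pairs. For each probe, let $Y:=\mathbf{1}[\text{reply}>p/2]$. Guess $b=1$ exactly when $Z:=\sum s(Y-v/p)$ is positive. Since $v=x-z/2$,
\[
(2b-1)Z=\frac M{2p}+\sum z\,(Y-x/p).
\]
Against tolerance $p/3$, the terms with $x\in\{0,p\}$ vanish. Given all offsets and replies, the other terms have independent uniform signs and size at most $1$. By Hoeffding's inequality, the guess is wrong with probability at most $e^{-M/(8p^2)}=e^{-3}<0.05$.

\subsection{A Multi-Round Tracer}

Let $p,g,R_0$ be positive integers with $(1700g)^2\le R_0\le p$. Put $w:=pg$ and $q:=4p$. We construct a tracer that succeeds against tolerance $w/4$.

The tracer keeps a chain of $2p+1$ points. These are the fixed pairs $(jg,jg)$ for $0\le j\le p$, alternating with one probe in each gap $[(j-1)g,jg]$. Each probe has a \emph{left link} and a \emph{right link}, which join it to its two neighbors in the chain. Each link $\iota$ has a weight $W_\iota$, initially $1$. A round proceeds as follows.
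\begin{enumerate}
\item Submit $q$ numbered copies of each point, in uniformly random order.
\item Divide the replies by $w$, clip them to $[0,1]$, and average them over the copies of each point. For a link $\iota$, let $\Delta_\iota\in[-1,1]$ be the average at its right end minus the average at its left end.
\item Multiply each $W_\iota$ in the chain by $\exp(\Delta_\iota-1/(2q))$.
\item \emph{Retire} every probe that has a link of weight at least $2$. The weights of its two links are frozen.
\item Stop if $R_0$ rounds have been played or at least $p$ probes have been retired in total. Otherwise replace each newly retired probe by a fresh probe in the same gap, with two new links of weight $1$.
\end{enumerate}
At most $2p$ probes are used. So the tracer submits at most $3p+1$ distinct pairs and at most $R_0(2p+1)q\le12R_0p^2$ pairs in total. Weights in the chain are below $2$ at the start of each round, so no weight ever exceeds $2e$.

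Let $W_-$ and $W_+$ denote the final weights of a probe's left and right links. The tracer guesses $b=1$ exactly when
\[
Z:=\sum_{\text{probes}}s\Big[(W_--1)\Big(1-\frac vg\Big)-(W_+-1)\frac vg\Big]
\]
is positive. Here and below, sums include retired probes and their links. Define
\[
A:=\sum_\iota(W_\iota-1),\qquad V:=\sum_\iota(W_\iota-1)^2.
\]
Substituting $v=x-z/2$ gives
\begin{equation}\label{eq:split}
(2b-1)Z=\frac A{2g}+I-B_--B_+,
\end{equation}
where
\begin{gather*}
I:=\sum_{0<x<g}z\Big[(W_--1)\Big(1-\frac xg\Big)-(W_+-1)\frac xg\Big],\\
B_-:=\sum_{x=0}(W_--1),\qquad B_+:=\sum_{x=g}(W_+-1).
\end{gather*}
We bound these terms in turn.

\emph{The signal $A$.} In each round, the differences $\Delta_\iota$ telescope along the chain. Tolerance $w/4$ at the values $0$ and $w$ gives $\sum_\iota\Delta_\iota\ge1/2$. So each round increases $\sum_\iota\ln W_\iota$ by at least $1/2-2p/(2q)=1/4$. For $0<W\le2e$,
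\[
W-1-\ln W=\int_1^W\frac{t-1}t\,dt\ge\frac{(W-1)^2}{11}.
\]
If $\tau$ rounds are played, it follows that $A\ge\tau/4+V/11$. Either $\tau=R_0$, or at least $p$ links have weight at least $2$ and thus $V\ge p\ge R_0$. In both cases, and in every run,
\begin{equation}\label{eq:signal}
A\ge(V+R_0)/22.
\end{equation}

\emph{The interior term $I$.} Draw $2p$ independent pairs $(v,s)$ in advance and assign them to probes in order of creation. All replies, weights and retirements are functions of the offsets, the random orders and the responder's randomness. Condition on these. The signs $z$ of the probes with $0<x<g$ remain independent and uniform. The squares of their coefficients in $I$ sum to at most $V$. By Chebyshev's inequality,
\begin{equation}\label{eq:interior}
\pr{I<-10\sqrt V}\le0.01.
\end{equation}

\emph{The boundary terms $B_\pm$.} Condition on the offsets. Call a left link \emph{null} if its probe has $x=0$. The two ends of a null link show the responder the same value.

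Fix a round and its past. The null left links in the chain have pairwise disjoint ends. For such a link $\iota$ and for $j\le q$, consider exchanging the list positions of the $j$-th copies of its two ends. These exchanges act on disjoint copies, and none changes what the responder sees.

Condition on the orbit of the random order under these exchanges, and on the list of replies. The order is still uniform on its orbit. Therefore
\[
\Delta_\iota=\frac1q\sum_{j=1}^q\xi_{\iota j}\,d_{\iota j},
\]
where the numbers $d_{\iota j}\in[-1,1]$ are fixed and all the signs $\xi_{\iota j}$ are independent and uniform. In particular, these $\Delta_\iota$ are independent, with $\E e^{\Delta_\iota}\le e^{1/(2q)}$ and $\E\Delta_\iota^2\le1/q$.

The change of $B_-$ in this round thus has conditional mean at most $0$. The current weights are below $2$, and $|e^{\Delta}-1|\le(e-1)|\Delta|$ for $|\Delta|\le1$. So its conditional variance is at most $4(e-1)^2p/q\le3$. Subtracting the conditional means shows that $B_-$ is at most the final value of a mean-zero martingale with variance at most $3R_0$. The same argument applies to right links and $B_+$. By Chebyshev's inequality,
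\begin{equation}\label{eq:boundary}
\pr{B_-+B_+>36\sqrt{R_0}}\le2\cdot\frac3{18^2}<0.02.
\end{equation}

\emph{Conclusion.} By Cauchy--Schwarz, $10\sqrt V+36\sqrt{R_0}\le38\sqrt{V+R_0}$. Combining~\eqref{eq:split}--\eqref{eq:boundary}, with probability at least $0.97$,
\[
(2b-1)Z\ge\sqrt{V+R_0}\,\Big(\frac{\sqrt{R_0}}{44g}-38\Big)>0.
\]

\subsection{Choosing the Parameters}

If $k<4$ or $T<24$, then $\Phi<6$. The single pair $(0,1)$ reveals $b$ against tolerance $1/3$. Otherwise put
\begin{align*}
p&:=\big\lfloor\min\{k/4,\ \sqrt{T/24}\}\big\rfloor,\\
R_0&:=\big\lfloor\min\{R,\ p,\ T/(12p^2)\}\big\rfloor.
\end{align*}
Both are at least $1$. We claim that $p\sqrt{R_0}=\Omega(\Phi)$. If $k/4\le\sqrt{T/24}$, then $p\ge k/8$, and the claim follows from
\[
p\sqrt{2R_0}\ge\min\big\{p\sqrt R,\ p^{3/2},\ \sqrt{T/12}\big\}.
\]
Otherwise $p\ge\frac12\sqrt{T/24}$, and the claim is immediate.

If $R_0<1700^2$, use the one-round tracer, with tolerance $p/3=\Omega(p\sqrt{R_0})$. If $R_0\ge1700^2$, use the multi-round tracer with $g:=\lfloor\sqrt{R_0}/1700\rfloor$, with tolerance $pg/4=\Omega(p\sqrt{R_0})$. In both cases the limits $T$, $k$ and $R$ are respected, and $w\le p\sqrt{R_0}\le\sqrt T$.\hfill$\square$

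\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $r:=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$ and $c:=c_0/4$, so that $c\,\Phi/\epsilon\le(r/2)c_0\Phi$. Take $w$ and the tracer from Lemma~\ref{lem:trace}, and suppose that an accurate mechanism exists.

In each part, we construct a random analyst and random datasets $D^0,D^1$ that differ in at most $r$ positions. For each $b$, the analyst will guess $b$ with probability at least $0.84$ when the mechanism runs on $D^b$. Averaging Lemma~\ref{lem:group} over the construction then gives $0.84\le e(0.16+0.1)$, which is false.

\subsection{Part (i): Arbitrary Mechanisms}

Enlarge $w$ to $2$ if necessary, and let $\Pi$ be the set of all pairs. Take $N:=T|\Pi|$ coordinates, split into $T$ blocks of size $|\Pi|$. Let $\mathcal{X}:=\{0,1\}^N$. The $i$-th available query counts the records whose $i$-th bit is $1$.

\emph{The analyst.} For each block $t$, choose an independent uniform bijection $\pi_t$ from its coordinates to $\Pi$. Let $a^0,a^1\in\{0,\ldots,w\}^N$ list the first and second entries of the assigned pairs. When the tracer's $t$-th pair is $\varpi$, the analyst asks for coordinate $\pi_t^{-1}(\varpi)$. It passes a response $y$ to the tracer as $(y-n_0)/r$, where $n_0:=202r\,2^N$.

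\emph{The datasets.} Let $\mathcal{X}_2$ be the set of records with at least two ones. For $a\in\{0,\ldots,w\}^N$ and $\nu\in\{0,\ldots,202r\}^{\mathcal{X}_2}$, define a multiset $D(a,\nu)$ that contains
\begin{itemize}
\item $\nu_x$ copies of each $x\in\mathcal{X}_2$;
\item $n_0+ra_i-\sum_{x\in\mathcal{X}_2}x_i\nu_x\ge0$ copies of the $i$-th unit vector, for each $i$;
\item enough zero vectors to reach size $n:=n_0+N(n_0+rw)$.
\end{itemize}
The true answer to the $i$-th query is $n_0+ra_i$.

Write $a^1-a^0=x^+-x^-$, where $x^+,x^-\in\{0,1\}^N$ have disjoint supports. Each has $Tw\ge2$ ones. Draw $\nu$ uniformly from $\{r,\ldots,201r-1\}^{\mathcal{X}_2}$. Obtain $\nu'$ by adding $r$ to $\nu_{x^+}$ and subtracting $r$ from $\nu_{x^-}$. Then $D(a^1,\nu')$ arises from $D(a^0,\nu)$ by replacing $r$ copies of $x^-$ with $x^+$. Align these two multisets and apply a common uniform permutation to obtain tuples $D^0$ and $D^1$. They differ in $r$ positions, and the analyst is $k$-valued on both.

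\emph{The reduction.} Given the bijections, $\nu'$ is within total variation distance $2r/(200r)=0.01$ of $\nu$. At this cost, we may assume for either $b$ that the dataset is a uniform ordering of $D(a^b,\nu)$, with $\nu$ independent of the bijections.

In this experiment, the tracer's $t$-th pair depends on $\pi_t$ only through $a^b$. Given $a^b$ and the past, the requested coordinate is therefore uniform among those coordinates $i$ of block $t$ that have $a^b_i=u^b$. So a responder who knows $b$ can simulate the experiment exactly. It samples $a^b$ and the dataset itself, picks such a coordinate for each value $u^b$ it is shown, and runs the mechanism.

Clipping the replies to $u^b\pm c_0\Phi$ gives a responder with tolerance $c_0\Phi$. By accuracy, clipping changes the run with probability at most $0.1$. Lemma~\ref{lem:trace} now shows that the analyst is correct with probability at least $0.95-0.1-0.01=0.84$.

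\subsection{Part (ii): Black-Box Mechanisms}

Let $D^0$ be uniform in $\{0,1\}^n$. Obtain $D^1$ by flipping an independent uniform set $J$ of $r$ positions. Write $d_H$ for Hamming distance. The analyst turns a pair $(u^0,u^1)$ into the query
\[
Q(S):=\max\Big\{0,\ \max_{j\in\{0,1\}}\big(\tfrac r2u^j-d_H(S,D^j)\big)\Big\},
\]
and divides responses by $r/2$. This query has sensitivity one, and $Q(D^b)=\frac r2u^b$. Equal pairs give equal functions, so there are at most $k$ distinct functions.

Fix $b$, and define an ideal responder. It runs the mechanism on the uniform dataset $D^b$ with the oracles
\[
Q^*(S):=\max\big\{0,\ \tfrac r2u^b-d_H(S,D^b)\big\},
\]
which it can compute from $u^b$. It divides the responses by $r/2$ and clips them to $u^b\pm c_0\Phi$. By Lemma~\ref{lem:trace}, the tracer is correct against this responder with probability at least $0.95$. Moreover, $J$ is independent of the ideal run.

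Let $F$ be the set of positions where $S$ differs from $D^b$. Then $d_H(S,D^{1-b})=|F|+r-2|F\cap J|$. If $Q(S)\ne Q^*(S)$, the term $j=1-b$ must be positive and must exceed the term $j=b$. Since $u^{1-b}\le w$ and $|u^0-u^1|\le1$, this forces
\begin{equation}\label{eq:bad}
|F|\le2rw\quad\text{and}\quad|F\cap J|>r/4.
\end{equation}
This never happens for $S=D^b$. For any other fixed $S$, the probability of~\eqref{eq:bad} over $J$ is at most
\[
2^r\Big(\frac{2rw}n\Big)^{r/4}=\Big(\frac{32rw}n\Big)^{r/4}\le n^{-r/8}\le n^{-1/(16\epsilon)},
\]
because $32rw\le32\sqrt T/\epsilon\le\sqrt n$. So the ideal run contains an evaluation satisfying~\eqref{eq:bad} with probability at most $0.01$.

Couple the real and ideal runs with the same randomness. They agree until an evaluation satisfies~\eqref{eq:bad} or a response is inaccurate. The first event has probability at most $0.01$ in the ideal run. The second has probability at most $0.1$ in the real run. Hence the analyst is correct with probability at least $0.84$.\hfill$\square$

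\end{document}
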